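# Minimax Error Compounding in Multi-Step Off-Policy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step backups are meant to stop critic errors from compounding over the horizon, and recent methods seek this benefit without action likelihoods. We determine how much of it any learner can guarantee. We consider episodic problems with horizon $H$, finitely many actions, and state spaces of unrestricted size. A finite critic class approximates $Q^*$ uniformly to within $\varepsilon\le H^{-2}$, the Bellman noise is at most $\sigma$, behavior probabilities are at least $p\le1/8$, and pushforward concentrability is at most $C$. The learner receives $N$ logged segments of length $L$ per start time, and behavior log-likelihoods accurate to $\eta$. Suppose that $C$ and $N$ exceed explicit polynomial thresholds and that $n_*=\min\{L,\log N/\log(1/p)\}$ is at most $H/20$. Then the minimax policy suboptimality is, up to absolute constants,

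$$
H\varepsilon+\min\big\{H\varepsilon\, m,\ \sigma\sqrt{Hm}\big\},\qquad m=\min\Big\{H,\ 1+\eta H+\frac{H\log C}{n_*}\Big\}.
$$

Without likelihoods the formula holds with $m=H$, already for constant $C$. Complete episodes in any number are then no better, in the worst case, than polynomially many single transitions. The upper bound uses a procedure that enumerates the critic class.

## 1 Introduction

Off-policy value learning can pay for approximation error twice. Bootstrapping turns a representation error $\varepsilon$ into a value error of order $H\varepsilon$. A greedy policy can then lose that amount at each of $H$ decisions. The resulting $H^2\varepsilon$ is a classical feature of approximate dynamic programming (Bertsekas and Tsitsiklis 1996), and error accumulation has been identified as an obstacle to scaling offline reinforcement learning (RL) (Park et al. 2025).

Multi-step returns shorten the bootstrap chain, but they evaluate the logged continuation. Importance ratios correct this mismatch when the behavior likelihoods are available. Ghanem and Ghogho (2026) avoid likelihoods with Expectile $n$-step Q-learning (ENQ), which fits an upper expectile of logged returns. They prove that its population operator is a $\gamma^n$-contraction and bound its bias by a behavioral drift term and a transition noise term. They leave function approximation and finite samples open.

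Behind their work lies a question about all methods of this kind: *by how much can multi-step data reduce the compounding of approximation error, and can the reduction be had without action likelihoods?*

We answer it under the coverage condition of Xie and Jiang (2021), which makes learning with an arbitrary finite critic class statistically tractable. The number $m$ in the abstract counts how often a policy must pay for a value error. It is governed by the accuracy of the likelihoods and by the longest segment for which importance weighting is affordable.

Under the assumptions of Section 3, and in the parameter ranges stated in Section 5, our contributions are:

- **A matching pair of bounds.** We find the minimax loss up to absolute constants, jointly in the horizon, approximation error, noise, segment length, sample size, coverage, and likelihood accuracy (Theorem 1).
- **A multi-step procedure.** Weighted tests of temporal-difference (TD) errors attain this loss. They need neither Bellman completeness nor a class of density ratios, and they tolerate inexact likelihoods (Theorem 2).
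- **A limit on likelihood-free learning.** Without a behavior model, longer segments do not improve the order of the minimax loss at any noise level (Corollary 1). The hard instances have three actions, two candidate critics, and constant coverage.

## 2 Related Work

**Multi-step off-policy learning.** Per-decision importance sampling and Retrace use likelihood ratios (Precup et al. 2000; Munos et al. 2016). ENQ and Long-Horizon Q-learning (LQL; Abraham et al. 2026) use none. Xu et al. (2026) cut traces using samples from a fitted behavior model. Nidadala and Guthi (2026) exhibit information loss caused by horizon reduction. Our lower bound applies to every learner and allows complete episodes.

**Approximation factors.** For state aggregation, Van Roy (2006) and Russo (2023) show that on-policy weighting saves a factor of the horizon over approximate dynamic programming with fixed weights. Amortila et al. (2023) find optimal approximation factors for linear off-policy evaluation from single transitions. We study control, and quantify how much of that factor logged trajectories can recover.

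**Learning without completeness.** The closest upper bound is the one-step tournament of Xie and Jiang (2021), whose approximation term is quadratic in the effective horizon. We borrow its pairwise comparison of critics. Testing Bellman errors against weight functions follows Zanette and Wainwright (2022), and our product weights come from testing by betting (Shafer 2021).

**Lower-bound constructions.** Foster et al. (2022) and Jia et al. (2024) prove sample-size lower bounds under exact realizability and weaker coverage. We use the former's device of hiding state types behind random labels. One of our three gates adapts the latter's device of letting logged actions resample the hidden state.

**Unknown propensities.** Robins and Ritov (1997) show that known propensities can be indispensable in high dimensions. Our accuracy condition resembles the sensitivity models used for confounded data (e.g., Bruns-Smith and Zhou 2023). Here the state is fully observed. The difficulty is that a behavior policy on a large state space need not be learnable.

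## 3 Preliminaries

We consider an episodic Markov decision process (MDP) with a finite action set and finite state layers $\mathcal S_0,\dots,\mathcal S_H$ of unrestricted size. It has an initial distribution and a kernel $P(r,s'\mid s,a)$ with $|r|\le1$. The loss of a policy is its suboptimality, which by the performance-difference identity is

$$
\operatorname{Loss}(\pi)=\mathbb E^\pi\sum_{t=0}^{H-1}\big(V^*(s_t)-Q^*(s_t,a_t)\big).\tag{1}
$$

For a critic $f$, let $V_f(s)=\max_a f(s,a)$, with $V_f=0$ on $\mathcal S_H$, and let $\pi_f$ be a deterministic greedy policy. The TD error of $f$ is

$$
\delta^f_t=r_t+V_f(s_{t+1})-f(s_t,a_t).
$$

Data come from a Markov behavior policy $\pi_\beta$, whose state distribution at step $t$ is $\mu_t$. An unmarked $\mathbb E$ refers to this policy. For each start time $h<H$, the learner receives $N$ segments running from step $h$ to step $\min\{h+L,H\}$. Each segment is cut from its own independent episode. For $L=H$ the data include $N$ complete episodes.

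Throughout, $\varepsilon\in(0,1]$, $p\in(0,1/8]$, $C\ge2$, $\sigma,\eta\ge0$, and $1\le L\le H$.

**Assumption 1 (Approximation).** The learner has a class $\mathcal F$ of at most $F$ critics with values in $[-1,1]$, where $F\ge2$. Some $g\in\mathcal F$ satisfies $\|g-Q^*\|_\infty\le\varepsilon$.

**Assumption 2 (Bellman noise).** From every state–action pair, $|\delta_t^{Q^*}|\le\sigma$ almost surely.

This is the noise variable in the bias decomposition of Ghanem and Ghogho. Deterministic transitions and rewards give $\sigma=0$, while $\sigma=5$ imposes no restriction.

**Assumption 3 (Coverage).** We have $\pi_\beta(a\mid s)\ge p$ and $P(s'\mid s,a)\le C\mu_{t+1}(s')$ for all $t<H$, $s\in\mathcal S_t$, $a$, and $s'$.

The second condition is *pushforward concentrability* (Xie and Jiang 2021). It implies ordinary concentrability:

$$
\mathbb P^\pi(s_t=s)\le C\mu_t(s)\quad\text{for all }\pi,t,s.\tag{2}
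$$

**Assumption 4 (Behavior model).** The learner has a policy $\hat\beta$ with $|\log\hat\beta(a\mid s)-\log\pi_\beta(a\mid s)|\le\eta$ everywhere.

A learner knows the state and action spaces, $\mathcal F$, $\hat\beta$, and the numerical parameters. It outputs any randomized Markov policy $\hat\pi$. The *minimax loss* is

$$
\mathcal R=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\,\operatorname{Loss}(\hat\pi),
$$

where instances satisfy Assumptions 1–4. We write $\mathcal R_{\rm free}$ for the same quantity when no behavior model is supplied and Assumption 4 is dropped. The symbol $\asymp$ denotes equality up to absolute constant factors.

## 4 Multi-Step Residual Testing

The TD errors of $g$ have conditional mean at most $2\varepsilon$ in absolute value. They therefore stay small on average under any nonnegative weight that is fixed before the transition occurs. The procedure rejects critics that lack this property. Its weights are the capital of a gambler who follows a critic's greedy policy and bets on the difference between two critics' TD errors.

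Fix a backup length $n\le L$, and set

$$
M_n=1+2\eta H+(\lceil H/n\rceil-1)\log(2C),\qquad m_n=\min\{H,M_n\},
$$

$$
B=5H\varepsilon,\qquad \bar\sigma=2\sigma+4\varepsilon,\qquad \bar W=(3/p)^n,\qquad \alpha=\frac{p\varepsilon}{8CH\bar W}.
$$

Write $[x]_c$ for $x$ clipped to $[-c,c]$.

**Bets.** For an ordered pair $(f,f')$ of critics, let

$$
u_t=(f-f')(s_t,a_t),\qquad D_t=(V_f-V_{f'})(s_t),\qquad X_t=\delta_t^{f'}-\delta_t^f=u_t-D_{t+1}.
$$

A bet has a payoff $Y_t$, a stake $\lambda_t$, and a maximal stake $\bar\lambda$. We use two:

$$
\begin{aligned}
\text{(I)}\quad&Y_t=[u_t]_B-[D_{t+1}]_B,&&\lambda_t=\frac1{2B-[u_t]_B},\quad\bar\lambda=\frac1B;\\
\text{(II)}\quad&Y_t=[X_t]_{\bar\sigma},&&\lambda_t=\bar\lambda=\frac{\sqrt{m_n/H}}{2\bar\sigma}.
\end{aligned}
$$

In both cases $1+\lambda_tY_t\in[1/3,3]$ and $\bar\lambda\le1/(5\varepsilon)$.

**Weights.** For step $t$, let $h=n\lfloor t/n\rfloor$ and define

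$$
\rho_t=\frac{\mathbf 1\{a_t=\pi_f(s_t)\}}{e^\eta\hat\beta(a_t\mid s_t)},\qquad W_t=\rho_t\prod_{k=h}^{t-1}\rho_k(1+\lambda_kY_k).
$$

Each ordered pair contributes three weights to step $t$: the weight $W_t\lambda_t/\bar\lambda$ for each bet, and the indicator $\mathbf 1\{u_t>(5(H-t)-1)\varepsilon\}$. All are determined by $(s_h,a_h,\dots,s_t,a_t)$. They lie in $[0,\bar W]$ because $\rho_t\le1/p$.

**Tests.** Let $\hat{\mathbb E}$ average over the $N$ segments starting at $h$. A critic $f$ passes if, for every step $t$, every weight $w$ of that step, and both signs,

$$
\hat{\mathbb E}\big[w(\pm\delta^f_t-2\varepsilon)\big]\le\alpha,\qquad \hat{\mathbb E}\big[(|\delta_t^f|-\sigma-2\varepsilon)_+\big]=0.\tag{3}
$$

An inaccurate behavior model weakens these tests, but does not bias them against $g$.

**Policy extraction.** Return the greedy policy of any critic that passes, or an arbitrary policy if none does.

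**Computational profile.** There are $O(HF^3)$ empirical averages to compute. The procedure serves to establish what the data permit, and is not a scalable training rule.

## 5 Theoretical Analysis

Define

$$
N_n=\frac{3200\,C^2H^2}{p^2\varepsilon^2}\Big(\frac3p\Big)^{4n}\log\frac{14HF^3}{\varepsilon},\qquad n_*=\min\Big\{L,\frac{\log N}{\log(1/p)}\Big\},
$$

$$
\Psi(m)=H\varepsilon+\min\big\{H\varepsilon\,m,\ \sigma\sqrt{Hm}\big\}.
$$

The threshold $N_1$ is polynomial in $H$, $C$, $1/p$, $1/\varepsilon$, and $\log F$.

**Theorem 1 (Minimax loss).** *Let $\varepsilon\le H^{-2}$ and $C\ge2^{18}H^2$.*

**(a)** *If $N\ge N_1^2$ and $n_*\le H/20$, then*

$$
\mathcal R\asymp\Psi(m),\qquad m=\min\Big\{H,\ 1+\eta H+\frac{H\log C}{n_*}\Big\}.
$$

**(b)** *If $L=H$ and $N\ge N_H$, then $\mathcal R\asymp\Psi(m)$ with $m=\min\{H,1+\eta H\}$.*

*In both parts, $C\ge2^{18}$ suffices when $\sigma\ge H\varepsilon$ or $m=H$.*

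**Corollary 1 (Likelihood-free learning).** *Let $\varepsilon\le H^{-2}$ and $C\ge2^{18}$. For every $L$ and every $N\ge N_1$,*

$$
\mathcal R_{\rm free}\asymp H\varepsilon+H\min\{H\varepsilon,\sigma\}.
$$

For constant $C$ and $p$, and for $\sigma\ge H\varepsilon$, these results read as follows within their stated ranges.

| Data | Likelihoods | Minimax loss |
|---|---|---|
| Single transitions, any number | exact | $H^2\varepsilon$ |
| Complete episodes, any number | none | $H^2\varepsilon$ |
| $N$ complete episodes | exact | $H^2\varepsilon/\log N$ |
| Length-$L$ segments, sufficiently many | exact | $H^2\varepsilon/L$ |
| Complete episodes, sufficiently many | accuracy $\eta\le1$ | $H\varepsilon(1+\eta H)$ |

In this regime, improving on $H^2\varepsilon$ by a large factor $k\le H$ requires three resources at once: segments of length $\Omega(k)$, a sample of size $e^{\Omega(k)}$, and log-likelihoods accurate to $O(1/k)$. Resources of these orders also suffice.

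Both results follow from the next two theorems (Appendix C).

**Theorem 2 (Upper bound).** *Under Assumptions 1–4, let $n\le L$ and $N\ge N_n$. With probability at least $1-\varepsilon$, the procedure of Section 4 returns a policy with*

$$
\operatorname{Loss}(\hat\pi)\le\min\big\{37H\varepsilon\,m_n,\ \ 32H\varepsilon+10\sigma\sqrt{Hm_n}\big\}.
$$

*The second bound also holds with (2) in place of pushforward concentrability.* (Proof: Appendix A.)

One-step tests confine a surviving critic to within about $5H\varepsilon$ of $g$. Along its greedy policy, every mistake raises the disagreement $D_t$ on average. Since $D_t$ is bounded, the accumulated mistakes in a window have an exponential moment, which the multi-step tests certify. Changing the window's initial distribution then costs only $\log C$, and each step costs $2\eta$ for the likelihood error.

At $\sigma=0$ the bound is $32H\varepsilon$, already for $n=1$. This agrees with the known success of Bellman residual minimization in deterministic systems (see Foster et al. 2022).

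**Theorem 3 (Lower bound).** *Let $\varepsilon\le H^{-2}$, and let $m\in[1,H]$ satisfy one of the following:*

**(i)** *$m\le1+\eta H$, with $N$ and $L$ arbitrary;*

**(ii)** *$m\le1+\eta H+H\log C/n_*$, with $n_*\le H/20$ and $N\ge\max\{4H^2,1/p\}$.*

*Suppose $C\ge2^{18}H^2$, or only $C\ge2^{18}$ if $\sigma\ge H\varepsilon$ or $m=H$. Then every learner has expected loss at least $c\,\Psi(m)$ on some instance with three actions and at most two critics, where $c>0$ is an absolute constant.* (Proof: Appendix B.)

The instances end with a long stretch of small rewards. The data cannot reveal whether these rewards are due to luck or to a good choice of action, which leaves a value ambiguity of up to order $H\varepsilon$. Earlier in the episode, a hidden type of state repeatedly returns the agent to a decision that depends on this ambiguity. Each return multiplies the posterior weight of that type by a constant, so a long trajectory would expose it. A likelihood error of $\eta$ cancels this evidence within $O(1/\eta)$ steps.

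**Remark 1 (Consequences for existing methods).** Corollary 1 covers offline ENQ and LQL for every choice of expectile, backup length, and ensemble. A learner is free to fit a behavior model to the data, so doing that does not avoid the bound. The result concerns worst-case policy loss. It is compatible with faster contraction of an operator and with gains on particular tasks.

**Remark 2 (Policies with memory).** If $C\ge2^{18}H^4$, the bound of Theorem 3 also holds for learners that output history-dependent policies, on instances with at most $2^H$ critics. This includes policies that execute action chunks. The proof is at the end of Appendix B.

## 6 Conclusion

For uniformly approximating finite critic classes under pushforward concentrability, and in the ranges of Theorem 1, we have determined how far multi-step data can reduce error compounding. With enough noise, the reduction is limited by the segment length, the logarithm of the sample size, and the inverse likelihood error. Without a behavior model there is no reduction in the worst case.

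It remains open whether a regression-based algorithm attains the same loss. It is also open how the answer changes when the critic and likelihood errors are measured on average.

# Technical Appendix

## A Proof of Theorem 2

**Concentration.** The tests (3) involve at most $7HF^3$ averages of variables bounded by $5\bar W$ in absolute value. We have $N\ge N_n=50\bar W^2\alpha^{-2}\log(14HF^3/\varepsilon)$. By Hoeffding's inequality, all these averages are within $\alpha$ of their means with probability at least $1-\varepsilon$. Work on this event.

By Assumption 1, $|\delta^g_t-\delta_t^{Q^*}|\le2\varepsilon$. Hence $|\delta^g_t|\le\sigma+2\varepsilon$ almost surely, and $|\mathbb E[w\delta^g_t]|\le2\varepsilon\,\mathbb Ew$ for every weight of step $t$. Thus $g$ passes.

Let $f$ be any critic that passes. For both ordered pairs $(f,g)$ and $(g,f)$, and every weight $w$ of step $t$,

$$
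|\mathbb E[wX_t]|\le4\varepsilon\,\mathbb Ew+2\alpha,\qquad \mathbb E\big|X_t-[X_t]_{\bar\sigma}\big|\le\alpha.\tag{4}
$$

For the pair $(f,g)$, along $\pi_f$ we have $u_t-D_t=V_g(s_t)-g(s_t,a_t)\ge0$. So (1) gives

$$
\operatorname{Loss}(\pi_f)\le2H\varepsilon+\Gamma,\qquad \Gamma=\mathbb E^{\pi_f}\sum_t(u_t-D_t).\tag{5}
$$

**Lemma 1 (No bet grows quickly).** *Take either pair $(f,g)$ or $(g,f)$, and let $\pi$ be the greedy policy of its first critic. If one of its bets satisfies $\mathbb E|X_t-Y_t|\le8\alpha/p$ for all $t$, then*

$$
\mathbb E^\pi\sum_{t=0}^{H-1}\log(1+\lambda_tY_t)\le4\varepsilon\bar\lambda H+M_n.
$$

*Proof.* Consider the window of $k=\min\{n,H-h\}$ steps starting at a multiple $h$ of $n$. Put $A_{h-1}=1$ and $A_t=\mathbb E[W_t(1+\lambda_tY_t)]$.

Given the history through $s_t$, the mean of $\rho_t$ lies in $[e^{-2\eta},1]$. Therefore $\mathbb EW_t\le A_{t-1}$. Apply (4) to the weight $W_t\lambda_t/\bar\lambda$, and then replace $X_t$ by $Y_t$. This gives

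$$
A_t\le(1+4\varepsilon\bar\lambda)A_{t-1}+\bar\lambda\Big(2\alpha+\frac{8\bar W\alpha}p\Big)\le(1+4\varepsilon\bar\lambda)A_{t-1}+\frac1H .
$$

It follows that $A_{h+k-1}\le2e^{4\varepsilon\bar\lambda k}$.

Let $Z=\prod_{t=h}^{h+k-1}(1+\lambda_tY_t)>0$. Changing the action law from $\pi_\beta$ to $\pi$ and then using (2),

$$
A_{h+k-1}\ge e^{-2\eta k}\sum_s\mu_h(s)\,\mathbb E^\pi[Z\mid s_h=s]\ge C^{-1}e^{-2\eta k}\,\mathbb E^\pi Z .
$$

The factor $C^{-1}$ is not needed for $h=0$. By Jensen's inequality,

$$
\mathbb E^\pi\log Z\le(4\varepsilon\bar\lambda+2\eta)k+\log2+\mathbf 1\{h>0\}\log C.
$$

Sum over the windows. $\square$

**The bound in terms of $\sigma$.** Use bet (II), to which Lemma 1 applies by (4). If $m_n<H$, then $M_n=m_n$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$
\mathbb E^\pi\sum_tY_t\le4H\varepsilon+\frac{m_n}{\bar\lambda}+H\bar\lambda\bar\sigma^2=4H\varepsilon+\tfrac52\bar\sigma\sqrt{Hm_n}.
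$$

If $m_n=H$, the same bound follows from $Y_t\le\bar\sigma$. By (2) and (4), replacing $Y_t$ by $X_t$ adds at most $HC\alpha/p\le\varepsilon$.

Now $\sum_tX_t=D_0+\sum_t(u_t-D_t)$, and the last sum is nonnegative along the greedy policy of the pair's first critic. Add the bounds for $(f,g)$ and $(g,f)$. The two terms $\mathbb ED_0$ cancel, leaving

$$
\Gamma\le10H\varepsilon+5\bar\sigma\sqrt{Hm_n}\le30H\varepsilon+10\sigma\sqrt{Hm_n}.
$$

With (5), this proves the second bound. Pushforward concentrability has been used only through (2).

**Lemma 2 (Localization).** *Let $E(s)=\sum_a(|f(s,a)-g(s,a)|-B)_+$. Then $\mathbb E\,E(s_t)\le4\alpha/p$ for every $t<H$.*

*Proof.* Take either ordered pair, and put $\tau_t=(5(H-t)-1)\varepsilon$. We show by backward induction that

$$
\mathbb E[D_{t+1}\mid s_t=s,a_t=a]\le\tau_t-4\varepsilon\quad\text{for all }(s,a).\tag{6}
$$

At $t=H-1$ both sides vanish. Suppose (6) holds at $t$. Apply (4) with $w=\mathbf 1\{u_t>\tau_t\}$ and use $u_t=X_t+D_{t+1}$. This yields

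$$
\mathbb E(u_t-\tau_t)_+\le2\alpha.\tag{7}
$$

A difference of maxima is at most the maximum of the differences, and every action has probability at least $p$. Hence $\mathbb E(D_t-\tau_t)_+\le2\alpha/p$. By pushforward concentrability, the mean of $D_t$ given any pair at step $t-1$ is at most

$$
\tau_t+2C\alpha/p\le\tau_t+\varepsilon=\tau_{t-1}-4\varepsilon.
$$

This completes the induction, so (7) holds for all $t$ and both pairs. Add the two inequalities, and use $\tau_t\le B$ and $\pi_\beta\ge p$. $\square$

**The bound in terms of $H\varepsilon$.** Use bet (I) for $(f,g)$. Write $\tilde u_t=[u_t]_B$ and $\tilde D_t=[D_t]_B$. Both $|u_t-\tilde u_t|$ and $|D_t-\tilde D_t|$ are at most $E(s_t)$. By Lemma 2, the hypothesis of Lemma 1 holds. By Lemma 2 and (2),

$$
\Gamma\le\tilde\Gamma+\frac{8CH\alpha}p\le\tilde\Gamma+\varepsilon,\qquad \tilde\Gamma=\mathbb E^{\pi_f}\sum_t(\tilde u_t-\tilde D_t).
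$$

The stake was chosen so that $1+\lambda_tY_t=(2B-\tilde D_{t+1})/(2B-\tilde u_t)$. Along $\pi_f$ we have $\tilde u_t\ge\tilde D_t$, and $\tilde D_H=0$. Using $\log x\ge1-1/x$,

$$
\sum_t\log(1+\lambda_tY_t)=\log\frac{2B}{2B-\tilde D_0}+\sum_t\log\frac{2B-\tilde D_t}{2B-\tilde u_t}\ \ge\ \log\frac23+\frac1{3B}\sum_t(\tilde u_t-\tilde D_t).
$$

Lemma 1 gives $\tilde\Gamma\le12H\varepsilon+15H\varepsilon(M_n+\log\frac32)$, so (5) gives $\operatorname{Loss}(\pi_f)\le37H\varepsilon M_n$. Also $\tilde\Gamma\le2BH$, which gives $\operatorname{Loss}(\pi_f)\le13H^2\varepsilon$. Together these prove the first bound. $\square$

## B Proof of Theorem 3

We first build a *visible model* that does not depend on a sign $\theta\in\{-1,+1\}$. We then add a hidden coordinate, in a way that depends on $\theta$, so that the logged data still follow the visible model.

The parameters are positive integers $K,\ell,G,J$ and a number $b$ with

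$$
0<b\le\min\{\sigma K,\ H\varepsilon/2\}.
$$

The *main phase* has $J$ blocks. Each block consists of a *gate* of $G$ hold steps followed by $\ell$ rounds. Each round consists of $3K^2$ walk steps followed by one decision step. We require the main phase to last at most $H/2$ steps. The remaining $H'\ge H/2$ steps form the *corridor*, which leads to a single terminal state. These requirements imply $H\ge8K$, $J\ell\le H/8$, and $b\le1/4$.

### B.1 The visible model

The visible *cells* are a hub and the triples

$$
(d,y,z)\in\{-1,+1\}\times\{0,1\}\times\{0,\dots,2K-1\}.
$$

Every triple with $z=2K$ denotes the hub. Let $\nu$ give mass $4/(8K+4)$ to the hub and $1/(8K+4)$ to each other cell. The initial cell has law $\nu$.

The actions are $-1,0,+1$. The behavior model is $\hat\beta=(\frac14,\frac12,\frac14)$, except in one of the gates below. In the main phase the kernel $\bar P$ is as follows, and a cell stays in place whenever no move is specified.

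| Step | Action $a=\pm1$ | Action $0$ |
|---|---|---|
| Hold | No move. | No move. |
| Walk | If $0<z<2K$, add a fair sign $\Delta$ to $z$ and receive $-yb\Delta/(2K)$. | With probability $\frac12$, a cell with $z=0$ moves to $z=1$, and the hub moves to a uniform cell with $z=2K-1$. |
| Decision | The hub moves to $(a,y,K)$, with $y$ a fair bit. | Cells with $z=K$ move to the hub. |

Action $0$ has reward $-1/2$ throughout the main phase. All other unspecified rewards are zero. In the corridor the cell stays fixed and the reward is $a\chi b/H'$, where $\chi$ is a fresh fair sign.

Under $\hat\beta$, every step preserves $\nu$. Indeed, in units of $1/(8K+4)$, a walk step sends mass $1/4$ in each direction along every edge $z\leftrightarrow z+1$. A decision step sends mass $1/2$ in each direction between the hub and each cell with $z=K$.

Define

$$
v_\theta(d,y,z)=\begin{cases}b,&d=\theta,\\ bz/(2K),&d\ne\theta,\end{cases}
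$$

so that $v_\theta(\text{hub})=b$. In the main phase let $f_\theta(x,a)=\mathbb E_{\bar P}[r+v_\theta(x')\mid x,a]$. In the corridor let $f_\theta(x,a)=(H-1-t)v_\theta(x)/H'$ at step $t$. The critic class is $\{f_{-1},f_{+1}\}$, and its values lie in $[-1,1]$.

In the main phase, $\max_af_\theta(x,a)=v_\theta(x)$, and the gaps $v_\theta(x)-f_\theta(x,a)$ are:

- at least $1/4$ for action $0$;
- exactly $b/2$ for action $-\theta$ at the hub on a decision step;
- zero otherwise.

Every outcome that is possible under $\bar P$ in the main phase satisfies

$$
|r+v_\theta(x')-f_\theta(x,a)|\le b/K\le\sigma.\tag{8}
$$

### B.2 The hidden coordinate

A *latent state* is a time, a cell, and a hidden coordinate.

**Corridor.** On each entry to a corridor step, the hidden coordinate is set to a fresh fair sign $\xi$. Given $\xi$, the sign $\chi$ has mean $\xi v_\theta(x)/b$. The behavior policy is $\hat\beta$, so the visible rewards have the law stated above. Here

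$$
Q^*=(a\xi+H-1-t)\,v_\theta(x)/H'.
$$

Thus $|Q^*-f_\theta|\le b/H'\le\varepsilon$, and the Bellman noise is at most $2b/H'\le b/K\le\sigma$. At the start of the corridor, $V^*=v_\theta$.

**Main phase.** The hidden coordinate is a type, either *trap* or *mask*. Put $\phi(\text{hub})=1$, and for the other cells put

$$
\phi(d,y,z)=\frac z{2K}\,\mathbf 1\big\{y=\mathbf 1\{d\ne\theta\}\big\}.
$$

Trap states exist only at cells with $\phi>0$.

Let $\omega_t(x)=w_t\phi(x)$, where $w_t$ is a deterministic schedule. It equals $1/2$ at the start of each block and decreases during the gate to $w_{\min}=4^{-\ell}/2$. It is constant on walk steps and is multiplied by $4$ at each decision step. The initial type is trap with probability $\omega_0(x_0)$.

To *redraw* the type means to make the successor at cell $x'$ a trap with probability $\omega_{t+1}(x')$, independently of everything else. Let $\tilde P$ be the kernel that applies $\bar P$ and then redraws.

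On walk and decision steps the behavior policy is $\hat\beta$, and action $0$ uses $\tilde P$. Under $a=\pm1$, a trap remains a trap and moves according to

$$
P^{\rm trap}(r,x'\mid x,a)=\frac{\bar P(r,x'\mid x,a)\,\phi(x')}{\mathbb E_{\bar P}[\phi(x')\mid x,a]} .
$$

A mask uses the following kernel on rewards, cells, and types:

$$
P^{\rm mask}=\frac{\tilde P-\omega_t(x)P^{\rm trap}}{1-\omega_t(x)},\tag{9}
$$

which is read as $\tilde P$ when $\phi(x)=0$.

The kernel (9) is nonnegative. When $\phi(x)>0$, the denominator of $P^{\rm trap}$ equals $\phi(x)$ on walk steps and is at least $\phi(x)/4$ on decision steps. In both cases $\omega_t(x)P^{\rm trap}(r,x'\mid x,a)\le\omega_{t+1}(x')\bar P(r,x'\mid x,a)$.

Under $P^{\rm trap}$, the identity $r+v_\theta(x')=f_\theta(x,a)$ holds surely. For a decision step this is immediate. For a walk step with $d=\theta$, we have $y=0$, so the reward is zero and the value is constant. With $d\ne\theta$, we have $y=1$, so the reward cancels the change in value. By (9), the same identity holds in expectation under $P^{\rm mask}$.

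The gates below follow $\bar P$ in their cells and rewards. Backward induction therefore gives $Q^*=f_\theta$ throughout the main phase. All kernels produce only outcomes that are possible under $\bar P$, so (8) applies. Assumptions 1 and 2 hold.

Consider the invariant

$$
\mathbb P(\text{trap at }t\mid\text{visible history through }x_t)=\omega_t(x_t).\tag{10}
$$

If (10) holds before a walk or decision step, then by (9) the step is visibly distributed as $\bar P$, and (10) holds afterwards.

### B.3 Three gates

An instance uses one of the following gates in all its blocks. In each of them, $a=\pm1$ leaves the type unchanged. Action $0$ redraws it unless stated otherwise.

**Likelihood gate.** Take $\ell=1$, $G=\lceil\log4/\min\{\eta,\log2\}\rceil$, $\kappa=(\log4)/G$, and $w_{t+1}=e^{-\kappa}w_t$. Each of the actions $\pm1$ has behavior probability

$$
\frac{e^{-\kappa}}4\ \text{ at a trap},\qquad \frac{1-e^{-\kappa}\omega_t(x)}{4(1-\omega_t(x))}\ \text{ at a mask}.
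$$

Since $\omega_t\le1/2$, the ratios $\pi_\beta/\hat\beta$ for these actions lie in $[e^{-\kappa},2-e^{-\kappa}]$. So does the ratio for action $0$, which is two minus theirs. This interval lies in $[e^{-\kappa},e^\kappa]$. Hence Assumption 4 holds and $\pi_\beta\ge1/8$.

Under (10), the action has law exactly $\hat\beta$ given the visible history. After $a=\pm1$, the posterior probability of a trap is $e^{-\kappa}\omega_t(x)=\omega_{t+1}(x)$. So (10) always holds, and complete visible episodes follow the visible model for both signs $\theta$.

**Sample-size gate.** Take $G=\lceil\log(4NH^2)/\log(1/(2p))\rceil$ and $\pi_\beta=\hat\beta=(p,1-2p,p)$ during the gate. The schedule drops to $w_{\min}$ on the first transition.

The visible law of the gate does not depend on the type, and (10) is restored as soon as action $0$ is played. Hence every visible episode in which each gate contains a $0$ has exactly its probability under the visible model. All $NH$ logged episodes are of this kind with probability at least $1-NHJ(2p)^G\ge3/4$.

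**Segment gate.** Take $G=2\ell+L$ and $\pi_\beta=\hat\beta$. During the first $2\ell$ steps, action $0$ sets the type to mask and $w_{t+1}=w_t/2$. During the last $L$ steps the schedule is constant.

A trap survives each halving step with probability $1/2$. By induction, at every time in the main phase the cell has law $\nu$, and given the cell alone the type is trap with probability $\omega_t(x)$. Thus (10) holds at the start of a segment when only that segment's history is used. It persists until the segment's first halving step. From then on the segment contains only hold steps, whose visible law does not depend on the type. Every segment therefore follows the visible model.

**Consequence.** Let $\theta$ be uniform. For each gate there is an event $\mathcal G$, determined by the logged actions and of probability at least $3/4$, such that given $\mathcal G$ the sign $\theta$ is uniform and independent of the visible data.

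**Mass of latent states.** With the likelihood gate or the segment gate, the cell at time $t$ has law $\nu$. Given the cell, the type has the scheduled law in the main phase, and the hidden sign is fair in the corridor.

With the sample-size gate, the same is true conditionally on the event that every gate begun before $t$ has seen a $0$ before $t$. This is because gate actions are independent of the cells in the visible model. That event has probability at least $1-2p-J(2p)^G\ge1/2$.

In all cases, every latent state has behavior probability at least

$$
\frac12\cdot\frac1{12K}\cdot\frac{w_{\min}}{2K}=\frac1{96K^24^\ell}.\tag{11}
$$

### B.4 Hiding the coordinate

Give each pair $(t,x)$ with $t<H$ exactly $2M$ named states. If two hidden values exist there, split the names uniformly at random into two equal parts, independently over $(t,x)$. Otherwise use one part. On entering a latent state, the process lands on a uniform member of its part.

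For each fixed split this is an ordinary finite MDP with a Markov behavior policy. The critics and $\hat\beta$ do not depend on the split or on $\theta$. By (11), Assumption 3 holds provided

$$
96K^24^\ell\le C.\tag{12}
$$

Consider the $NH$ logged episodes and one test episode of the learned policy. Each pair $(t,x)$ is visited at most $V=NH+1$ times. Given the past and the latent state being entered, the name repeats an earlier one with probability at most $V/M$. Otherwise, by symmetry of the split, it is uniform among the unused names.

The whole experiment is therefore within total variation $2V^2H/M$ of the *anonymous experiment*, in which all names are independent and uniform. The sum in (1) is bounded independently of $M$. So for large $M$, any lower bound on expected loss in the anonymous experiment holds for some fixed split and sign, up to an arbitrarily small error.

### B.5 The loss of any learner

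Work in the anonymous experiment with $\theta$ uniform, and condition on $\mathcal G$. The learned policy $\hat\pi$ is then independent of $\theta$.

Let $\pi'$ be $\hat\pi$ with action $0$ replaced by $+1$ in the main phase. Couple the two policies until $\hat\pi$ first plays $0$ there, at which point it incurs a gap of at least $1/4$. The main-phase gaps of $\pi'$ sum to at most $J\ell b/2\le H^2\varepsilon/32<1/4$. It therefore suffices to bound the main-phase gaps of $\pi'$ from below.

The test episode starts as a trap with probability

$$
\tfrac12\,\mathbb E_\nu\phi=\frac{2K+3}{16K+8}\ge\frac18,
$$

and then remains a trap under $\pi'$. Its coordinate $z$ is a Markov chain whose law depends on neither $\theta$ nor the actions. On walk steps it moves to $z\pm1$ with probabilities $(z\pm1)/(2z)$ until it reaches $2K$.

Each such move increases $z^2$ by $3$ in expectation, and $z^2\le4K^2$. The probability of not reaching the hub within $3K^2$ walk steps is thus at most $4/9$. So the trap is at the hub at each decision step with probability at least $1/2$.

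The action at the hub depends only on the time, a fresh name, the learned policy, and its own randomness. It equals $-\theta$ with probability $1/2$. The expected loss is at least

$$
\frac34\cdot\frac18\cdot\frac12\cdot\frac12\cdot\frac b2\cdot J\ell=\frac{3J\ell b}{256}.
$$

By B.4, some instance has expected loss at least $J\ell b/100$.

### B.6 Choice of parameters

**The term $H\varepsilon$.** Use the corridor alone, with one cell, $H'=H$, and $v\equiv b=H\varepsilon$. The reward is exactly $\varepsilon a\xi$, the Bellman noise is zero, and each latent state has mass $1/2$. The optimal return is $H\varepsilon$, while every learner has expected return zero in the anonymous experiment. Some instance therefore has expected loss at least $H\varepsilon/2$. This proves the theorem if $m<24$ or $\sigma=0$.

**The remaining term.** Assume $m\ge24$ and $\sigma>0$. Set

$$
K=\max\Big\{1,\Big\lfloor\min\big\{\sqrt{H/m},\,H\varepsilon/\sigma\big\}\Big\rfloor\Big\},\qquad b=\min\{\sigma K,H\varepsilon/2\}.
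$$

Then $K^2\le H/m$ and

$$
mb\ge\tfrac12\min\{H\varepsilon m,\ \sigma\sqrt{Hm}\}.
$$

We have $K=1$ if $\sigma\ge H\varepsilon$ or $m=H$. Under either hypothesis on $C$, it follows that $384K^2\le\sqrt C$.

Let $\Lambda=G+\ell(3K^2+1)$ be the block length, and put $J=\lfloor H/(2\Lambda)\rfloor$. If $\Lambda\le H/2$, then $J\ge H/(4\Lambda)$.

*Case 1: $\eta H\ge m/3$.* This covers hypothesis (i). Use the likelihood gate. Since $\ell=1$, (12) holds. Since $\min\{\eta,\log2\}\ge m/(3H)$, we have $G\le6H/m$. Hence $\Lambda\le10H/m\le H/2$ and $J\ell\ge m/40$.

*Case 2: $\eta H<m/3$.* Hypothesis (ii) must hold, and it gives $\log C\ge mn_*/(3H)$. Put $\ell=\lceil mn_*/(9H)\rceil$. Then $4^\ell\le4\sqrt C$, so (12) holds.

If $n_*=L$, use the segment gate, for which $G=2\ell+n_*$. Otherwise use the sample-size gate. The inequalities $N\ge\max\{4H^2,1/p\}$ and $\log(1/(2p))\ge\frac23\log(1/p)$ then give $G\le3n_*+1\le4n_*$. With either gate,

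$$
\Lambda\le4n_*+\frac{6\ell H}m\le\min\Big\{\frac{42\,\ell H}m,\ 5n_*+\frac{6H}m\Big\}.
$$

The second expression is at most $H/2$. The first then gives $J\ell\ge m/168$.

In both cases the expected loss is at least $mb/16800$ on some instance. The larger of this and $H\varepsilon/2$ is at least a constant multiple of $\Psi(m)$. $\square$

### B.7 Proof of Remark 2

Use $H$ copies of the cells, indexed by $i\in\mathbb Z_H$, with independent uniform signs $\theta_i$. Start in a uniform copy. At a decision step, action $a=\pm1$ now moves the hub of copy $i$ to the cell $(a,y,K)$ of copy $i+1$. Define $v$ and $\phi$ using the sign of the cell's own copy, and include one critic for each of the $2^H$ sign vectors.

Sections B.1–B.4 apply with every cell mass divided by $H$, since the inflow and outflow of each cell still agree. The requirement (12) becomes $96HK^24^\ell\le C$. This holds for the parameters of B.6 when $C\ge2^{18}H^4$.

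A test episode that starts as a trap makes fewer than $H$ decisions under $\pi'$, so each decision enters a copy it has not visited. Its preceding history, including the rewards, is independent of that copy's sign. Each decision is again wrong with probability $1/2$. The rest of B.5 and the corridor bound in B.6 do not use the Markov property of the policy. $\square$

## C Proofs of Theorem 1 and Corollary 1

Every policy has loss at most $2H$. The failure event in Theorem 2 therefore adds at most $2H\varepsilon$ to the expected loss. So $\mathcal R=O(\Psi(m_n))$ whenever $n\le L$ and $N\ge N_n$.

**Theorem 1(a).** Choose

$$
n=\min\Big\{L,\ 1+\Big\lfloor\frac{\log N}{8\log(3/p)}\Big\rfloor\Big\}.
$$

Then $N_n=N_1(3/p)^{4(n-1)}\le N_1\sqrt N\le N$. Also $n\ge n_*/16$, which gives $m_n\le32m$ and hence the upper bound. The lower bound is Theorem 3(ii), since $N_1^2\ge\max\{4H^2,1/p\}$.

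**Theorem 1(b).** Choose $n=H$, so that $m_H=\min\{H,1+2\eta H\}$. The lower bound is Theorem 3(i). $\square$

**Corollary 1.** The uniform policy satisfies Assumption 4 with $\eta=\log(1/p)$, because both it and $\pi_\beta$ take values in $[p,1]$. Theorem 2 with this model and $n=1$ gives $\mathcal R_{\rm free}=O(\Psi(H))$. Theorem 3(i) with $\eta=1$ and $m=H$ gives the matching lower bound, since withholding $\hat\beta$ cannot help a learner. $\square$

## D Scope of the analysis

The results concern finite horizons, finite action sets, and uniform bounds on the critic error, the likelihood error, and the noise. The hard state spaces grow with $N$. On a fixed finite MDP, unlimited data would identify the model.

Theorem 2 holds for every $C\ge2$. When $\sigma<H\varepsilon$ and $m<H$, we claim tightness only for $C\ge2^{18}H^2$. We also do not determine the exact order in the range $n_*>H/20$ that lies between parts (a) and (b) of Theorem 1. The constants have not been optimized, and we report no experiments.
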